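# Estimating Frequency of Change When Accesses React to the Changes

Claude

*Autonomous unpublished manuscript*

A Web cache learns that a page has changed only when a user accesses it, and users often come *because* the page has changed. Existing frequency estimators exclude this dependence, and it can make their error arbitrarily large. In this paper, we let accesses depend on past changes in any way. We assume that users cannot foresee changes, and that the accesses include an unlabeled Poisson stream of rate $f$.

We show that, given $f$, one change bit per access suffices to estimate the frequency and the interval distribution of a stationary renewal process consistently, whenever the intervals have a continuous distribution with unbounded support and finite mean. We then find the best worst-case error after monitoring for time $T$. Suppose that the hazard rate of the intervals lies in a known range $[\lambda_0,\Lambda]$ with $0<\lambda_0<\Lambda$, and let $r=\Lambda/f$. The optimal error is $T^{-1/(3+\max(1,r))+o(1)}$. For Poisson changes of rate at most $\Lambda$, it has order $T^{-1/(1+\max(1,r))}$, with an extra factor $\sqrt{\log T}$ at $r=1$, and last-modified dates do not improve this order.

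Categories and Subject Descriptors: G.3 [**Mathematics of Computing**]: Probability and Statistics

General Terms: Algorithms, Measurement, Theory

Additional Key Words and Phrases: Passive monitoring, informative observation, renewal process, minimax rate

## 1. INTRODUCTION

Cho and Garcia-Molina [2003] asked how often an element, such as a Web page, changes when each access reveals only whether it has changed since the previous access. In many applications the monitor does not choose the accesses.

— **Web caching:** A proxy sees a page when a user requests it. Requests may be prompted by a notification that the page was updated.

— **Web archives:** An archive may store a copy whenever a reader asks for one. A researcher who uses the archive later cannot add accesses of her own.

— **Data warehousing:** A source may be read on demand, by applications that have noticed the effects of an update.

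Estimating the change frequency from such records raises three challenges.

(1) **Accesses react to changes.** The usual estimators correct for missed changes, but the right correction depends on how users behave.

EXAMPLE 1 A page changes once a day on average. Casual readers access it once a day on average, and a subscriber accesses it immediately after every change. No change is missed, but the cache does not know this. Three standard estimators converge to *two* changes a day (Section 4.1). □

(2) **The reaction is unknown.** The log does not say why an access occurred. Users may react after a delay, respond only to bursts, or alter their habits over time.

(3) **The change law is also unknown.** If changes are not Poisson, a cluster of detected changes may reflect either a bursty page or bursty users.

In this paper, we show that the page can be separated from its users without a model of their reaction. We assume that users have no foresight and that some unlabeled accesses arrive as a Poisson stream of rate $f$ (Section 3.1). Our contributions are as follows.

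— For Poisson changes, we give a simple estimator that is consistent under every such access pattern and needs no parameters (Theorem 4.1).

— For renewal changes, we estimate the frequency and the entire interval distribution from change bits, given $f$. The distribution need only be continuous, with unbounded support and finite mean (Theorem 5.1).

— When the hazard rate has known positive bounds, we give an estimator with the optimal error exponent. It uses *quotas* to take the choice of sampled ages away from the users (Theorem 5.2).

— We prove matching lower bounds by constructing users who make one page imitate another (Theorems 6.2 and 6.3).

Table I. Optimal worst-case error, where $r=\Lambda/f$

| Changes and data | $r<1$ | $r=1$ | $r>1$ |
|---|---|---|---|
| Poisson, rate at most $\Lambda$, with or without dates | $T^{-1/2}$ | $\sqrt{(\log T)/T}$ | $T^{-1/(1+r)}$ |
| Renewal, hazard in $[\lambda_0,\Lambda]$, change bits | $T^{-1/4+o(1)}$ | $T^{-1/4+o(1)}$ | $T^{-1/(3+r)+o(1)}$ |

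Both rows have a threshold at $r=1$, where the page can change as often as the Poisson stream visits it.

### 1.1 Related work

Cho and Garcia-Molina [2003] develop estimators for Poisson changes from change bits and from last-modified dates. Matloff [2005] gives parametric and nonparametric estimators based on dates. Upadhyay et al. [2020] prove confidence bounds for a moment-matching estimator, and Avrachenkov et al. [2021] give online estimators for independent Poisson accesses. Their results give error $O(T^{-1/2})$ under independent Poisson access for every $r$, so the threshold in the first row of Table I is caused by the reaction. Li et al. [2015] estimate the interval distribution of a renewal process. In all this work, accesses do not respond to undetected changes.

The same difficulty arises in medical studies. Grüger et al. [1991] show that the usual likelihood is invalid when patients select their own examination times. Lange et al. [2015] and Cook and Lawless [2021] model the disease and the visits jointly. Duffie and Glynn [2004] estimate Markov models sampled at a state-dependent intensity. We leave the reaction unspecified, and in our renewal setting the state of the page, its age, is hidden as well.

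We borrow several classical ideas. Our basic identity is inverse-probability weighting [Horvitz and Thompson 1952], justified by optional stopping. Khan and Tamer [2010] show that unbounded inverse weights can slow convergence. Estimation by an extreme point of a confidence set follows Donoho [1988]. Our lower bounds end with the standard two-point method [Tsybakov 2009].

## 2. TAXONOMY OF ISSUES

(1) **What may an access depend on?**

— **The log only.** This is the setting of the crawling literature above.

— **The whole past.** An access may depend on changes that the monitor has not seen and will never see. We call this *reactive access*, and it is our subject.

— **The future.** Users may have advance notice of a change. We exclude this case.

(2) **What does an access reveal?** Our estimators use only the access time and the change bit. Our Poisson lower bound also allows last-modified dates.

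(3) **Does anyone visit an unchanged page?** Some assumption of this kind is necessary.

EXAMPLE 2 A Poisson page of rate $\lambda$ is accessed only at the moments when it changes, each time with probability $p$. The log, even with dates, depends only on $p\lambda$. Hence $\lambda$ cannot be estimated. □

## 3. PRELIMINARIES

### 3.1 The model for changes and accesses

Changes form a stationary renewal process. Let $S(t)$ be the probability that an interval between changes exceeds $t$. Throughout, $S$ is continuous and positive, $S(0)=1$, and $\int_0^\infty S<\infty$. The change frequency is $\lambda=1/\int_0^\infty S$. The *age* $A_t$ is the time since the last change. Poisson changes correspond to $S(t)=e^{-\lambda t}$.

*Background accesses* form a Poisson process of rate $f>0$. A filtration $(\mathcal F_t)$ records the ages, the background accesses and anything else that users know. An *access pattern* is any such filtration, together with access times $0=\tau_0<\tau_1<\cdots\to\infty$, satisfying two conditions.

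(1) **No foresight.** For every finite stopping time $\sigma$, given $\mathcal F_\sigma$, future changes follow the renewal law with current age $A_\sigma$. Future background accesses form an independent Poisson process of rate $f$.

(2) **Background access.** The $\tau_i$ are stopping times and include every background access.

For example, users may follow any history-dependent access intensity that is at least $f$. They may also access at the exact moment of a change. Their behavior need not be stationary.

The monitor sees $I_i=\tau_i-\tau_{i-1}$ and the bit $X_i$, which is 1 if a change occurred in $(\tau_{i-1},\tau_i]$. It sees these for $1\le i\le n$, where $\tau_n$ is the first access at or after $T$. It does not know which accesses are background accesses.

### 3.2 Quality of estimator

We judge an estimator by its worst case over access patterns. "With high probability" means with probability tending to 1 as $T\to\infty$, uniformly over all access patterns.

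For $0<\lambda_0<\Lambda$, let $\mathcal R$ be the class of functions $S(t)=\exp(-\int_0^t h)$ whose hazard rate satisfies $\lambda_0\le h\le\Lambda$. We write

$$r=\Lambda/f,\qquad \gamma=\max(1,r),\qquad \ell=\lceil\log T\rceil .$$

### 3.3 Two basic lemmas

A *trial* begins at a finite stopping time $\sigma$, with a set $E\subset(0,\infty)$ that is a finite union of intervals determined by $\mathcal F_\sigma$. Let $\zeta$ be the least $t\in E$ for which $\sigma+t$ is an access, or $\infty$ if there is none. Define

$$Z_t=\mathbf 1\{\text{no change in }(\sigma,\sigma+t]\}\,\frac{S(A_\sigma)}{S(A_\sigma+t)},\qquad m(C)=\mathbb E[Z_\zeta;\ \zeta\in C\mid\mathcal F_\sigma].$$

Informally, $m$ is the law that $\zeta$ would have if the page stopped changing. We write $|E|$ for the length of $E$.

LEMMA 3.1 *Under every access pattern, $1-e^{-f|E|}\le m(E)\le1$. If $(s,t]\subset E$, then*

$$m((s,t])\ge\big(1-e^{-f(t-s)}\big)\big(1-m((0,s])\big).$$

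PROOF. By the no-foresight condition, $Z$ is a martingale with $Z_0=1$. Optional stopping at $\min(\zeta,t)$ gives

$$1-m((0,t])=\mathbb E[Z_t;\ \zeta>t\mid\mathcal F_\sigma]\ge0.$$

For any $s<t$, the event $\zeta>t$ requires that $\zeta>s$ and that no background access falls in $\sigma+(E\cap(s,t])$. Conditioning on $\mathcal F_{\sigma+s}$, we get

$$1-m((0,t])\le e^{-f|E\cap(s,t]|}\big(1-m((0,s])\big).$$

This gives the last claim. For the first, take $s=0$ and let $t\to\infty$. □

LEMMA 3.2 *Consider a sequence of adapted events. Let $N$ be the number that occur, and let $p$ be the sum of their conditional probabilities given the past, assumed finite. For $0<s\le1$ and $x>0$, with probability at least $1-2e^{-x}$,*

$$|N-p|\le sp+x/s.$$

PROOF. The running values of $\exp(\pm sN-(e^{\pm s}-1)p)$ form nonnegative supermartingales starting at 1. Each exceeds $e^x$ with probability at most $e^{-x}$. Now use $e^{\pm s}-1\le\pm s+s^2$. □

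We also use Freedman's inequality [1975]. For a martingale starting at 0 with increments bounded by $b$ in absolute value, the probability that its absolute value reaches $x$ while its accumulated conditional variance is at most $v$ is at most $2\exp(-x^2/(2v+2bx))$.

## 4. ESTIMATION OF FREQUENCY: POISSON CHANGES

### 4.1 Existing estimators

Consider the pattern of Example 1: background accesses, plus one access at every change. In this subsection take $r=\lambda/f$. The $I_i$ are independent exponential variables of rate $\lambda+f$. Independently, $X_i=1$ with probability $\lambda/(\lambda+f)$, and every detected change has age zero. The law of large numbers gives the following limits.

— The last-modified estimator of Cho and Garcia-Molina reduces to $\sum X_i/\sum(1-X_i)I_i$, which tends to $\lambda(1+r)$.

— The moment-matching estimator solves $\sum e^{-\theta I_i}=\sum(1-X_i)$. Its limit is also $\lambda(1+r)$.

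— The LLN estimator of Avrachenkov et al., given the true access rate, is asymptotic to $(\lambda+f)\sum X_i/\sum(1-X_i)$. It has the same limit.

— The irregular-access maximum likelihood estimator tends to $(\lambda+f)x$, where $\sum_{j\ge1}(1+jx)^{-2}=1/r$. Comparison with an integral gives $x(1+x)>r$.

In all four cases the relative error is unbounded as $r$ grows.

### 4.2 Improved estimator

Lemma 3.1 with $E=(0,\infty)$ says that $(1-X_i)e^{\lambda I_i}$ has conditional mean 1, however users behave. We therefore define $\hat\lambda$ as the root of

$$\Phi(\theta)=\sum_{i=1}^n(1-X_i)e^{\theta I_i}-n. \tag{1}$$

The root is unique and nonnegative unless every $X_i$ is 1, in which case we return an arbitrary value. For a regular interval $I$, Equation 1 gives the familiar estimator $-\log(\bar X/n)/I$, where $\bar X$ counts the unchanged accesses.

**How accurate is the estimator?** Let $\varepsilon_T$ be $T^{-1/2}$ if $r<1$, $\sqrt{(\log T)/T}$ if $r=1$, and $T^{-1/(1+r)}$ if $r>1$.

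THEOREM 4.1 *For every $f,\Lambda,\epsilon>0$ there is a constant $C$ such that, for all large $T$, every Poisson rate $\lambda\le\Lambda$ and every access pattern,*

$$\Pr\{|\hat\lambda-\lambda|>C\varepsilon_T\}\le\epsilon .$$

PROOF. For $\theta\ge0$ we have $\Phi'(\theta)\ge U:=\sum(1-X_i)I_i$, so $|\hat\lambda-\lambda|\le|\Phi(\lambda)|/U$. The sum $U$ is at least the total length of the change-free intervals between consecutive background accesses in $[0,T]$. This length is stochastically smallest when $\lambda=\Lambda$, and is then asymptotic to $T/(1+r)^2$. It therefore suffices to show that $\mathbb E|\Phi(\lambda)|=O(T\varepsilon_T)$.

Let $M_t$ be the number of changes in $(0,t]$ minus $\lambda t$. For $t\in(\tau_{i-1},\tau_i]$, put

$$H_t=e^{\lambda(t-\tau_{i-1})}\,\mathbf 1\{\text{no change in }(\tau_{i-1},t)\}.$$

Then $M$ is a martingale and $H$ is predictable. Integrating over each access interval gives $\Phi(\lambda)=-\int_0^{\tau_n}H\,dM$.

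Let $Y_t$ be the time since the last change or background access strictly before $t$, capped at $t$. Then $H_t\le e^{\lambda Y_t}$, whatever the users do. Also $Y_t$ is stochastically smaller than an exponential variable of rate $\lambda+f$. Hence

$$\Pr\{H_t>x\}\le x^{-\kappa}\quad(x\ge1),\qquad\text{where }\kappa=1+1/r .$$

Split $H$ according to whether it exceeds $y=T^{1/\kappa}$. Use the martingale isometry for the small part and the first moment for the large part:

$$\mathbb E\Big|\int_0^TH\,dM\Big|\le\Big[\Lambda T\Big(1+2\int_1^yx^{1-\kappa}dx\Big)\Big]^{1/2}+\frac{2\kappa\Lambda T}{\kappa-1}\,y^{1-\kappa}.$$

This is $O(T\varepsilon_T)$ in each of the cases $\kappa>2$, $\kappa=2$ and $\kappa<2$.

Finally, if $T<t\le\tau_n$ and $H_t>0$, then $Y_t\ge t-T$. Thus $\mathbb E[H_t;\,t\le\tau_n]\le(1+r)e^{-f(t-T)}$, and the integral over $(T,\tau_n]$ has bounded expected absolute value. □

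## 5. ESTIMATION OF FREQUENCY: RENEWAL CHANGES

The weights in Lemma 3.1 now involve an unknown function and a hidden age. Short access intervals help with the age. We call access $i$ a *$w$-anchor* if $X_i=1$ and $I_i\le w$. At such an access the age is less than $w$. The *clock* is the time elapsed since the anchor. An access *follows* the anchor if no change has been detected after the anchor, up to and including that access. An anchor follows itself.

### 5.1 A consistent estimator

Suppose that a candidate $u$ for $1/S$ is too small at some age $b$. The ratio $uS$ is 1 at age 0 and smaller at age $b$. Choose a level between these two values. At later ages, the ratio is either often above this level or often below it.

In the first case, we start trials at age $b$ and stop them where the ratio is high. In the second, we start at age 0 and stop where it is low. Either way, the candidate violates Lemma 3.1. Users can influence when a trial stops, but only within a set that we choose. The following linear program applies all such tests.

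Let $\Delta=1/\ell$ and $\xi=\ell^5$, and let $C_j=[j\Delta,(j+1)\Delta)$ for $0\le j\le\ell^3$. An *$i$-start* is the first access that follows a given $\Delta$-anchor with clock in $C_i$. We use only starts before time $T-\ell^2-1$, and write $\nu_i$ for their number.

For $E\subset\{i+1,\dots,\ell^3\}$, we run a trial from each $i$-start until the first access with clock in $\bigcup_{j\in E}C_j$. Let $n_{iEj}$ count the trials that stop in $C_j$ with no change detected. A vector $1=u_0\le u_1\le\dots\le u_{\ell^3+2}$ is *feasible* if, for all $i$ and $E$,

$$\sum_{j\in E}(n_{iEj}-\xi)^+\,u_j\le(1+\Delta)\,\nu_i\,u_{i+2}, \tag{2}$$

$$\sum_{j\in E}(n_{iEj}+\xi)\,u_{j+2}\ge(1-\Delta)\big(1-e^{-f\Delta\,\#E}\big)\,\nu_i\,u_i. \tag{3}$$

Let $\hat u_j$ be the smallest feasible value of $u_j$. Set $\hat S(t)=1/\hat u_{\lfloor t/\Delta\rfloor}$ for $t\le\ell^2$, and $\hat S(t)=0$ for larger $t$. Here and below, the output is arbitrary if a required object does not exist.

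Let $\hat P_b$ be the fraction of times $t\in[0,T]$ for which $[t-b,t]$ contains a whole access interval with $X_i=1$. Our estimator is

$$\hat\lambda=\max_{b\in\{1,\dots,\ell\}}\ \hat P_b\Big/\int_0^b\hat S .$$

THEOREM 5.1 *Let $\epsilon>0$.*

*(a) For every $S$ as in Section 3.1 and every $b$, with high probability $\sup_{t\le b}|\hat S(t)/S(t)-1|\le\epsilon$ and $|\hat\lambda-\lambda|\le\epsilon$.*

*(b) For every $c\in(0,1)$, with high probability uniformly over $S\in\mathcal R$, we have $|\hat S(t)/S(t)-1|\le\epsilon$ for all $t$ with $S(t)\ge T^{-c}$.*

PROOF. See Appendix A. □

### 5.2 Improved estimator: quotas

For the optimal exponent we need polynomially many cells, and testing all their subsets would introduce too much noise. We use a different idea. Users influence the *ages* at which trials stop, so we prescribe how many unchanged trials may stop in each range of ages. If all these quotas are filled, the histogram of stopping ages is one that we chose. The largest quotas that can be filled then measure a linear functional of $1/S$.

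Fix $0<\alpha<1/(3+\gamma)$. Choose $g<f$ so close to $f$ that $\gamma'=\max(1,\Lambda/g)$ satisfies $\alpha(3+\gamma')<1$. Put

$$\eta=T^{-\alpha},\qquad \nu=\lfloor T\eta^2/\ell\rfloor .$$

(1) **Compute a rough estimate.** Compute $\hat S$ as in Section 5.1, with horizon $T/3$. Let $H$ be its last grid point with $\hat S(H)\ge\eta^{\gamma'}$. Choose $S_0\in\mathcal R$ minimizing $\sup_{[0,H]}|\log(S_0/\hat S)|$. Let $a^*$ be the last multiple of $\eta$ with $S_0(a^*)\ge\ell^2\eta$.

(2) **Set the quotas.** For each $a\in\{0,\eta,\dots,a^*\}$, let $K=\lfloor S_0(a)/\eta\rfloor$, $J=K-\ell$, and

$$t_j=a+\frac1g\log\frac K{K-j}\qquad(0\le j\le J).$$

For each integer $\theta\in[\nu/(2K),\,2\nu/K]$, give the cell $D_j=(t_{j-1},t_j]$ the quota $q_j=\lceil\theta S_0(t_j)\rceil$, for $1\le j\le J$.

(3) **Fill the quotas.** For each pair $(a,\theta)$, go through the first $\nu$ $\eta$-anchors after time $T/2$, in order. A cell is *open* if it has fewer marks than its quota. For each anchor, find the first later access whose clock is in an open cell. If this access follows the anchor, mark that cell. Let $\hat\theta(a)$ be the largest $\theta$ for which all quotas are filled, and put $\hat R(a)=\nu/(K\hat\theta(a))$.

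(4) **Fit a distribution.** For $S'\in\mathcal R$, define

$$R_{S'}(a)=\int_a^Hge^{-g(t-a)}\frac{S_0(t)}{S'(t)}\,dt .$$

Choose $\tilde S\in\mathcal R$ such that $1/2\le S_0/\tilde S\le2$ on $[0,H]$ and $|R_{\tilde S}(a)-\hat R(a)|\le\ell^2\eta/S_0(a)$ at every $a$ of Step 2. Return $\tilde\lambda=1/\int_0^\infty\tilde S$.

THEOREM 5.2 *For every $0<\alpha<1/(3+\gamma)$ there is a constant $C$ such that, with high probability uniformly over $S\in\mathcal R$,*

$$|\tilde\lambda-\lambda|\le C\,T^{-\alpha}\log^3T .$$

PROOF. See Appendix B. □

## 6. LIMITS OF ESTIMATION

Can another estimator do better? To answer this question, we describe a family of logs that reactive users can produce from a Poisson page.

LEMMA 6.1 *Let $\lambda,\mu>0$. Let $z$ be a positive bounded probability density on $(0,\infty)$, with survival function $G$, such that*

$$\mu\int_0^\infty e^{(\lambda-\mu)t}G(t)\,dt=1, \tag{4}$$

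$$f\int_0^\infty e^{(\lambda-\mu)t}z(b+t)\,dt\le z(b)\quad\text{for all }b>0. \tag{5}$$

*Then there is an access rule with intensity at least $f$ under which a Poisson page of rate $\lambda$ gives the following next observation. The interval $I$ is exponential of rate $\mu$. For an independent variable $V$ with density $z$, the bit is $\mathbf 1\{V<I\}$, and if the bit is 1 the age is $V$.*

PROOF. Put

$$\psi(b)=\mu\int_0^\infty e^{(\lambda-\mu)t}z(b+t)\,dt,\qquad\Psi(b)=\int_b^\infty\psi=\mu\int_0^\infty e^{(\lambda-\mu)t}G(b+t)\,dt .$$

Then $\psi'=(\mu-\lambda)\psi-\mu z$ almost everywhere, and $-\psi=\Psi'=(\mu-\lambda)\Psi-\mu G$. Equation 4 gives $\Psi(0)=1$, and hence $\psi(0)=\lambda$.

Let $t$ be the time since the last access. While there has been no change, users access with intensity $\mu G(t)/\Psi(t)$. After a change, they access with intensity $\mu z(b)/\psi(b)$, where $b$ is the current age. Both intensities are at least $f$, by Equation 5 and its integral.

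The combined intensity of changes and accesses is $\mu-\Psi'/\Psi$ in the first state and $\mu-\psi'/\psi$ in the second. So the probability of no event up to time $t$ is $e^{-\mu t}\Psi(t)$. The probability of no event for a time $b$ after a change is $e^{-\mu b}\psi(b)/\lambda$.

Let $P(t)=\Pr\{I>t\}$. Changes before the next access occur at expected rate $\lambda P(t)$. Decomposing at the last change,

$$P(t)=e^{-\mu t}\Psi(t)+\int_0^tP(t-b)\,e^{-\mu b}\psi(b)\,db .$$

This renewal equation has a unique locally bounded solution, and $e^{-\mu t}$ solves it. Multiplying by the access intensities, an unchanged access at $t$ has density $\mu e^{-\mu t}G(t)$. A changed access at $t$ with age $b<t$ has density $\mu e^{-\mu t}z(b)$. □

We use this lemma to imitate the log of a *different* page under independent accesses. That log violates Equation 4 slightly. We repair it by lowering the probability of large values of $V$. These values have large weight in Equation 4 but are rarely observed, especially when $r>1$.

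THEOREM 6.2 *There is $c>0$ such that, for all large $T$ and every estimator $\hat\lambda$, some Poisson rate $\lambda\le\Lambda$ and some access pattern give $\Pr\{|\hat\lambda-\lambda|\ge c\,\varepsilon_T\}\ge1/3$. This holds even if the estimator knows $f$ and sees last-modified dates.*

THEOREM 6.3 *Let $\alpha>1/(3+\gamma)$. For all large $T$ and every estimator $\hat\lambda$ based on access times and change bits, some $S\in\mathcal R$ and some access pattern give $\Pr\{|\hat\lambda-\lambda|\ge T^{-\alpha}\}\ge1/3$.*

PROOF. See Appendix C for both theorems. □

Together with Theorems 4.1 and 5.2, these results establish Table I.

## 7. CONCLUSION

In this paper, we studied frequency estimation when accesses react to changes in an unknown way. Existing estimators can be wrong by an arbitrary factor. Nevertheless, if users have no foresight and an unlabeled background stream is present, change bits determine every renewal law in our model. We found the optimal order of error for Poisson changes and the optimal exponent for renewal changes with bounded hazard. Both deteriorate once the page can change faster than background users visit it.

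### 7.1 Future Work

(1) **Dates for renewal changes:** Theorem 6.3 concerns change bits. We have not determined the optimal renewal exponent when last-modified dates are available.

(2) **Practical renewal estimators:** Equation 1 is solved by a one-dimensional search. The estimators of Section 5 are much heavier, since the linear program has quasi-polynomially many constraints. Our guarantees for them are asymptotic, and we have not tested any of the estimators on real logs.

(3) **Advance notice:** A news event may attract users *before* the page is updated. This violates our first assumption, and it would be useful to know how much foresight can be tolerated.

## A. PROOF OF THEOREM 5.1

We first show that background accesses supply enough anchors.

LEMMA A.1 *Let $0<w\le1$, $a\ge0$ and $s=1-e^{-fw/4}$. Consider the first $N$ changes after a fixed time $t_0\ge1$. The number of distinct $w$-anchors within time $w$ after these changes stochastically dominates $\mathrm{Bin}(N,S(2)s^2)$. The number of those anchors that are followed by an access with clock in $[a,a+w)$ stochastically dominates $\mathrm{Bin}(N,S(a+2)s^3)$.*

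PROOF. Suppose that a change at $x$ is followed by a change-free interval longer than $a+2$. Suppose also that each of

$$(x-w/4,\,x),\qquad(x,\,x+w/4),\qquad(x+a+w/4,\,x+a+w/2)$$

contains a background access. The first access at or after $x$ is then a $w$-anchor, and the third background access follows it with clock in $[a,a+w)$. For distinct qualifying changes these windows are disjoint. The intervals after the changes are independent, and the background process is independent of the changes. This proves the second claim. For the first, take $a=0$ and omit the third window. □

**Setup.** We treat both parts together on a range $[0,b_T]$. In part (a), $b_T=b$. In part (b), $S(b_T)=T^{-c}$. For each fixed $L$, both cases have the following properties for large $T$:

— $b_T+L\le\ell^2$, and $S(b_T+L)\ge T^{-c'}$ for a fixed $c'<1$;

— $\log S$ has a modulus of continuity on $[0,b_T+L]$ that does not depend on $T$;

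— $S(t+L)/S(t)$ is bounded away from zero for $t\le b_T$.

Put $v_j=1/S(j\Delta)$. With high probability, the first $\lfloor\lambda T/2\rfloor$ changes after time 1 occur before $2T/3$. Lemma A.1 and a Chernoff bound then give, with high probability,

$$\nu_iv_i\ge T/\ell^4\qquad\text{for all }i\le b_T/\Delta. \tag{6}$$

**The true vector is feasible.** Let $p_{iEj}$ be the sum, over $i$-starts, of the conditional probability at the start that the trial contributes to $n_{iEj}$. Successive $i$-starts are separated by a change, so each contribution is determined by the time of the next start. Apply Lemma 3.2 with $s=\Delta$ and $x=\ell^4$. There are at most $(\ell^3+1)^2\,2^{\ell^3}$ triples, so with high probability all of them satisfy

$$|n_{iEj}-p_{iEj}|\le\Delta\,p_{iEj}+\xi. \tag{7}$$

A contributing trial starts at an age in $[i\Delta,(i+2)\Delta]$ and stops at an age in $[j\Delta,(j+2)\Delta]$. Its weight $Z_\zeta$ therefore lies between $v_j/v_{i+2}$ and $v_{j+2}/v_i$. Summing Lemma 3.1 over the trials,

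$$\sum_{j\in E}p_{iEj}v_j\le\nu_iv_{i+2},\qquad\sum_{j\in E}p_{iEj}v_{j+2}\ge\big(1-e^{-f\Delta\,\#E}\big)\nu_iv_i. \tag{8}$$

Equations 7 and 8 show that $v$ is feasible. Thus $\hat u\le v$, and $\hat S\ge S$ on $[0,\ell^2]$.

**No feasible vector is much smaller.** Fix $0<\beta<1/4$, and choose $L$ with $e^{-fL/3}\le\beta/2$. Suppose that a feasible $u$ has $u_k<(1-4\beta)v_k$ for some $k\le b_T/\Delta$. Since $u_k\ge1$ and $v_2\to1$, we have $k\ge3$ for large $T$.

Consider the indices $k<j\le k+\lceil L/\Delta\rceil$. Call $j$ *high* if $u_j\ge(1-3\beta)v_{j+2}$, and *low* if $u_{j+2}\le(1-\beta)v_j$. Let $\bar v$ be the largest $v_j$ in this range.

Since $v_{j+2}/v_j\to1$ uniformly, an index that is neither high nor low has $u_j<(1-2\beta)v_j$ and $u_{j+2}>(1-\beta)v_j$. It thus satisfies

$$\min(u_{j+2},\bar v)-\min(u_j,\bar v)\ge\beta v_k .$$

As $u$ is nondecreasing, there are at most $2\bar v/(\beta v_k)=O(1)$ such indices. Hence either the high indices or the low indices form a set $E$ with $\Delta\,\#E\ge L/3$. Moreover $\xi\sum_{j\in E}v_{j+2}\le\ell^8T^{c'}$, which by Equation 6 is negligible against $\nu_iv_i$ for every $i\le k$.

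If $E$ consists of high indices, take $i=k-2$. By Equations 7 and 8, the left side of Equation 2 is at least

$$(1-3\beta)(1-\beta/2-o(1))\,\nu_iv_i .$$

Its right side is at most $(1-4\beta+o(1))\nu_iv_i$. This is a contradiction.

If $E$ consists of low indices, take $i=0$. The left side of Equation 3 is at most $(1-\beta+o(1))\nu_0$, while its right side is at least $(1-\beta/2-o(1))\nu_0$. This is also a contradiction.

Therefore $(1-4\beta)v_k\le\hat u_k\le v_k$ for all $k\le b_T/\Delta$. Since $\beta$ is arbitrary, both claims about $\hat S$ follow.

**The frequency.** The fraction $\hat P_b$ is at most the fraction of time with $A_t\le b$. By the renewal-reward theorem, the latter converges to $\lambda\int_0^bS$. The convergence is uniform in $b$, because the limit is a continuous distribution function. Since $\hat S\ge S$, we get $\hat\lambda\le\lambda+\epsilon$ with high probability.

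Conversely, a time $t\ge b$ is counted in $\hat P_b$ if the middle third of $[t-b,t]$ contains a change and each outer third contains a background access. Hence

$$\mathbb E[1-\hat P_b]\le b/T+2e^{-fb/3}+\lambda\int_{b/3}^\infty S .$$

For fixed $b$, we have $\hat\lambda\ge(1-o(1))\lambda\hat P_b$ with high probability. Apply Markov's inequality, and let $T\to\infty$ and then $b\to\infty$. □

## B. PROOF OF THEOREM 5.2

Constants may depend on $f,g,\alpha,\lambda_0$ and $\Lambda$. All bounds are uniform in $a$, $\theta$ and $j$.

**The rough estimate.** Put $\rho=S_0/S$. Apply Theorem 5.1(b) with $\alpha\gamma'<c<1$, and note that $\hat S$ is nonincreasing. With high probability,

$$S(H)=(1+o(1))\eta^{\gamma'},\qquad\rho=1+o(1)\text{ uniformly on }[0,H].$$

We condition on $\mathcal F_{T/2}$ and work on this event. Then $a^*\le H=O(\ell)$, and $\rho$ is $2\Lambda$-Lipschitz on $[0,H]$.

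Apply Lemma A.1 to the first $\lfloor\lambda T/4\rfloor$ changes after $T/2$. With high probability, the $\nu$ anchors of Step 3 occur before $0.9T$.

**Sizes.** Fix $(a,\theta)$, and write $u_j=1/S(t_j)$, $\rho_j=\rho(t_j)$ and $w_j=t_j-t_{j-1}$. We have $\ell^2\le K\le1/\eta$ and $S(a)\ge K\eta/2$. The hazard bound gives

$$u_j\le\frac2{K\eta}\Big(\frac K{K-j}\Big)^{\gamma'} .$$

Taking $j=J$, we get $S(t_J)\ge\ell\eta^{\gamma'}/2$. So all cells lie in $[0,H]$, and the trials are decided before time $T$. Summing over $j$ and using $\theta\ge\nu/(2K)$,

$$\sum_{j=1}^Ju_j\le\frac{2\ell K^{\gamma'-1}}\eta\le\frac{4\ell\,\theta}{\nu\eta^{1+\gamma'}}\le\frac\theta{\ell^6}. \tag{9}$$

The last step holds for large $T$ because $\nu\eta^{1+\gamma'}\sim T^{1-\alpha(3+\gamma')}/\ell$. It follows that $q_j\ge\ell^6/2$ and

$$\theta\rho_j\le u_jq_j\le\theta\rho_j+u_j=(1+o(1))\theta .$$

Directly from the definition of $t_j$, we also have

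$$w_j=\frac{1+o(1)}{g(K-j)},\qquad\frac\eta g\le w_j\le\frac1{g\ell},\qquad\sum_jw_j=O(\ell).$$

**Concentration.** Each anchor starts a trial whose set $E$ is the union of the open cells. This set is known at the anchor: the anchor detects a change, so no earlier trial can still produce a mark.

Let $n_j\le q_j$ be the final number of marks in $D_j$. Let $p_j$ be the sum over the trials of the conditional probability of marking $D_j$. Let $m_j$ be the sum over the trials of $m(D_j)$.

Lemma 3.2 with $s=1/\ell$ and $x=\ell^2$ gives $p_j\le(1+o(1))q_j$, except with probability $2e^{-\ell^2}$. When this holds for all $j$, we have $u_jp_j\le(1+o(1))\theta$.

For each $j$, the sum $\sum_{i\le j}u_i(n_i-p_i)$ is the final value of a martingale indexed by the trials. A trial gives at most one mark. By Equation 9, the increments are at most $\theta/\ell^6$, and on the event above the accumulated conditional variance is at most

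$$\sum_iu_i^2p_i\le2\theta^2/\ell^6 .$$

By Freedman's inequality, the sum has absolute value at most $\theta$, except with further probability $2e^{-\ell^6/6}$. There are only polynomially many triples $(a,\theta,j)$, so with high probability all these bounds hold together.

A trial that marks $D_j$ starts at an age below $\eta$, so its weight is $Z_\zeta=u_j(1+O(w_j+\eta))$. Hence $m_j=u_jp_j+O(w_j\theta)$. We conclude that

$$m_j\le(1+o(1))\theta,\qquad\sum_{i\le j}m_i=\sum_{i\le j}u_in_i+O(\ell\theta). \tag{10}$$

**When are the quotas filled?** Put $Q=\sum_{j=1}^J\rho_j=(1+o(1))K$.

Suppose that all quotas are filled. Lemma 3.1 and Equation 10 give

$$\nu\ge\sum_jm_j\ge\theta(Q-C\ell). \tag{11}$$

Suppose instead that some quota $q_j$ is not filled. Then $D_j$ was open in *every* trial. Summing the last claim of Lemma 3.1 over the trials,

$$m_j\ge(1-e^{-fw_j})\Big(\nu-\sum_{i<j}m_i\Big).$$

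By Equation 10, and because $g<f$, for large $T$ we obtain

$$\nu-\sum_{i<j}m_i\le(1+o(1))\frac gf\,\theta(K-j)\le\theta\Big(\sum_{i=j}^J\rho_i+\ell\Big).$$

Since $n_i\le q_i$, Equations 9 and 10 also give $\sum_{i<j}m_i\le\theta\sum_{i<j}\rho_i+O(\ell\theta)$. Adding the two bounds,

$$\nu\le\theta(Q+C\ell). \tag{12}$$

So every allowed $\theta<\nu/(Q+C\ell)$ fills its quotas, and no $\theta>\nu/(Q-C\ell)$ does. Both thresholds are $(1+o(1))\nu/K$, which is inside the allowed range. Since $\nu\ge K^2$, rounding $\theta$ to an integer changes $\nu/\theta$ by $O(1)$. Therefore

$$\hat R(a)=Q/K+O(\ell/K).$$

Under the density $ge^{-g(t-a)}$, each cell has mass $1/K$ and the remaining tail has mass $\ell/K$. As $\rho$ varies by $O(w_j)$ on $D_j$, we also have $R_S(a)=Q/K+O(\ell/K)$. Hence

$$|\hat R(a)-R_S(a)|=O(\ell\eta/S_0(a)).$$

In particular, the true $S$ satisfies the conditions of Step 4, and $\tilde S$ exists.

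**From $R$ to the frequency.** Put $F=R_{\tilde S}-R_S$ and $d=S_0/\tilde S-S_0/S$. Then $F'=g(F-d)$, which is bounded on $[0,H]$. The bound at the grid points therefore extends to

$$|F(a)|=O(\ell^2\eta/S_0(a))\qquad\text{for all }a\in[0,a^*].$$

Let $\phi=S\tilde S/S_0$. On this range $\phi\le4S_0$ and $|\phi'|\le3\Lambda\phi$, and $S-\tilde S=\phi d$. Integrating by parts,

$$\int_0^{a^*}(S-\tilde S)=\int_0^{a^*}\Big(\phi+\frac{\phi'}g\Big)F-\frac1g\big[\phi F\big]_0^{a^*}=O(\ell^3\eta).$$

The integrals of $S$ and $\tilde S$ beyond $a^*$ are each at most $2S_0(a^*)/\lambda_0=O(\ell^2\eta)$. Thus $|1/\lambda-1/\tilde\lambda|=O(\ell^3\eta)$. Both frequencies are at most $\Lambda$, so the theorem follows. □

## C. PROOFS OF THE LOWER BOUNDS

Write $\mathcal P_z$ for the law of the observation described in Lemma 6.1. This law is defined for every density $z$, whether or not Equation 4 holds. Put

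$$D=\mu\int_0^\infty e^{(\lambda-\mu)t}G(t)\,dt-1,\qquad B(L)=\int_0^Le^{(\lambda-\mu)t}\,dt .$$

LEMMA C.1 *For $\lambda,\mu$ in a fixed compact subset of $(0,\infty)$, there are $c_0,C_0>0$ with the following property. Let $L\ge1$, and let $z$ be a positive bounded density satisfying Equation 5. Suppose that $G(1/2)\le e^{-\lambda/4}$, that $1/2\le e^{\lambda t}G(t)\le2$ on $[0,L]$, and that*

$$0\le D\le c_0e^{-\lambda L}B(L).$$

*Then some positive bounded density $z^*$ satisfies Equations 4 and 5, and the Kullback–Leibler divergence obeys $\mathrm{KL}(\mathcal P_z\,\|\,\mathcal P_{z^*})\le C_0D^2/B(L)$.*

PROOF. Let $p=G(L)$. For $0\le\theta\le1/2$, put

$$z^*(b)=z(b)\big(1+\theta(p-\mathbf 1\{b>L\})\big).$$

This is a density. The ratio $z^*/z$ is nonincreasing, so Equation 5 is preserved. The left side of Equation 4 decreases by $\theta\Gamma$, where

$$\Gamma=\mu\int_0^\infty e^{(\lambda-\mu)t}\big(G(\max(t,L))-pG(t)\big)dt\ge\mu p\int_{1/2}^Le^{(\lambda-\mu)t}(1-G(t))\,dt\ge c\,pB(L).$$

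Choose $\theta=D/\Gamma$, which is at most $1/2$ if $c_0$ is small. Then Equation 4 holds.

The likelihood ratio of an observation $O$ is $1+\theta(p-\Pr\{V>L\mid O\})$, which is at least $1/2$. Bounding the divergence by the chi-square divergence, we find that it is at most

$$2\theta^2\,\mathbb E\big[\Pr\{V>L\mid O\}^2\big]=2\theta^2\Big(pe^{-\mu L}+p^2\int_0^L\frac{\mu e^{-\mu t}}{G(t)}\,dt\Big)\le C\theta^2p^2B(L).$$

The last step uses $e^{(\lambda-\mu)L}\le CB(L)$ for $L\ge1$. Now substitute $\theta\le D/(cpB(L))$. □

In each proof below we construct two hypotheses. Under both, the access intervals are independent exponential variables of rate $\mu$. So, with high probability, the log is determined by the first $N=\lceil2\mu T\rceil$ observations.

Suppose that the divergence between the two laws of these observations is at most $1/50$. By Pinsker's inequality, their total variation distance is at most $1/10$. For large $T$, every estimator then errs by at least half the difference of the two frequencies, with probability at least $1/3$, under one of the hypotheses.

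PROOF OF THEOREM 6.2. Let $\delta=c_1\varepsilon_T$ and $\mu=f+\delta$. Under the first hypothesis, the page is Poisson of rate $\Lambda-\delta$ and accesses form an independent Poisson process of rate $\mu$. The observations, including dates, are independent with law $\mathcal P_z$, where $z$ is exponential of rate $\Lambda-\delta$.

With $\lambda=\Lambda$, Equation 5 holds with equality and $D=\delta/f$. Take $L=(\log T)/(\Lambda+f)$. Since $\delta L\to0$, the conditions on $G$ hold, and $B(L)$ has order $T\varepsilon_T^2$ in all three regimes. Therefore $e^{-\Lambda L}B(L)$ has order $T^{1/(1+r)}\varepsilon_T^2\ge\varepsilon_T$. Lemma C.1 applies if $c_1$ is small.

Under the second hypothesis, the page is Poisson of rate $\Lambda$, and after each access users apply Lemma 6.1 with density $z^*$. The total divergence is at most

$$NC_0D^2/B(L)=O(c_1^2).$$

Revealing the age at time 0 adds only $O(\delta^2)$. Choosing $c_1$ small completes the proof. □

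PROOF OF THEOREM 6.3. Choose $\alpha'$ with $1/(3+\gamma)<\alpha'<\alpha$. Choose $\mu>f$ so close to $f$ that $\gamma''=\max(1,\Lambda/\mu)$ satisfies $\alpha'(3+\gamma'')>1$. Fix $0<\beta<1/2$ with $(1-\beta)\Lambda\ge\lambda_0$ and $(1-\beta)\mu>f$. Put $\delta=T^{-\alpha'}$.

Under the first hypothesis, the hazard is $(1-\beta)\Lambda$ at ages below $\delta$ and $\Lambda$ at all other ages. Accesses form an independent Poisson process of rate $\mu$. The mean interval between changes is $e^{\beta\Lambda\delta}/\Lambda+O(\delta^2)$, so the frequency is $\Lambda-\beta\Lambda^2\delta+O(\delta^2)$.

Given the first $i$ observations, let $z_i$ and $G_i$ be the density and survival function of the time to the next change. Let $\pi_i$ be the conditional probability that $A_{\tau_i}<\delta$. The next interval and bit have their marginal law under $\mathcal P_{z_i}$. Averaging over the hidden age gives

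$$1-\beta\le\frac{z_i(t)}{\Lambda e^{-\Lambda t}}\le e^{\beta\Lambda\delta},\qquad1\le e^{\Lambda t}G_i(t)\le1+(e^{\beta\Lambda\delta}-1)\pi_i .$$

Take $\lambda=\Lambda$. For small $\delta$, these bounds imply Equation 5 and the conditions on $G$ in Lemma C.1, for every $L$. They also give $0\le D_i\le C\delta\pi_i$.

If $D_i=0$, take $z_i^*=z_i$. Otherwise apply Lemma C.1 as follows. When $\Lambda\le\mu$, take $L=1$. When $\Lambda>\mu$, the quantity $e^{-\Lambda L}B(L)$ has order $e^{-\mu L}$, and we choose $L$ so that $e^{-\mu L}$ is a large constant times $D_i$. In either case,

$$\mathrm{KL}(\mathcal P_{z_i}\,\|\,\mathcal P_{z_i^*})\le CD_i^{1+\gamma''}\le C'\delta^{1+\gamma''}\pi_i^2 . \tag{13}$$

Under the second hypothesis, the page is Poisson of rate $\Lambda$. After access $i$, users compute $z_i^*$ from the log and apply Lemma 6.1. Discarding the age cannot increase the divergence in Equation 13. By the chain rule, the total divergence is at most

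$$C'\delta^{1+\gamma''}\sum_{i<N}\mathbb E\pi_i^2,$$

where the expectation is under the first hypothesis.

It remains to bound $\mathbb E\pi_i^2$. By stationarity, $\pi_0\le\Lambda\delta$. For $i\ge1$, Jensen's inequality lets us condition also on $A_{\tau_{i-1}}$. We split according to $X_i$.

— If $X_i=0$, the conditional probability is the indicator of $A_{\tau_{i-1}}+I_i<\delta$. This event has probability at most $\Lambda\mu\delta^2$.

— Given $I_i=t$, the event $X_i=1$ has conditional probability at least $1-e^{-\lambda_0t}$. Its intersection with $A_{\tau_i}<\delta$ has conditional probability at most $\Lambda\min(t,\delta)$.

Therefore

$$\mathbb E\pi_i^2\le\Lambda\mu\delta^2+\int_0^\infty\mu e^{-\mu t}\,\frac{\Lambda^2\min(t,\delta)^2}{1-e^{-\lambda_0t}}\,dt=O\big(\delta^2\log(1/\delta)\big).$$

The total divergence is $O(T\delta^{3+\gamma''}\log T)$, which tends to 0. The two frequencies differ by order $T^{-\alpha'}$, which exceeds $2T^{-\alpha}$ for large $T$. □
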